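# Regularization operators and the complexity of support vector training: a dichotomy in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the regularization operator behind a kernel governs the worst-case cost of support vector training. Consider a penalty on functions of two variables which sums the squared $L^2$ norms of finitely many partial derivatives, contains with each derivative all lower ones, and has a continuous Green's function. If the pure derivatives control the mixed ones, support vector regression with this Green's function can be solved to high accuracy, on arbitrary data in a fixed square, in a nearly linear expected number of arithmetic operations. In every other case training is equivalent to general sparse linear programming under nearly linear reductions, and ridge regression is equivalent to solving general sparse linear systems. The hardness result holds in any fixed dimension under an explicit condition on the operator. In dimension at least two it covers the $\ell_1$ Laplacian kernel, tensor products of Matérn kernels, and the B-spline kernels of odd order. The hard instances use a regularization constant that is polynomially small in the size and the inverse accuracy of the linear program.

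*Keywords:* Support vector machines; Regularization operators; Green's functions; Tensor product kernels; B-splines; Linear programming; Computational complexity

## Nomenclature

- $\ell$, $d$ = number of data points, input dimension
- $K$ = kernel matrix
- $\Lambda$ = precision in bits
- $A$ = set of penalized derivative orders
- $\mathbf e_k$ = $k$th unit vector
- $\tilde f$ = Fourier transform of $f$
- $\lesssim$, $\asymp$, $O(\cdot)$ = bounds with constants depending only on the kernel and its domain

## 1. Introduction

A support vector (SV) machine with kernel $k$ penalizes its estimate by $\|\hat Pf\|^2$, where $k$ is the Green's function of $\hat P^*\hat P$ (Smola et al., 1998, building on Girosi et al., 1993). Choosing a kernel therefore means choosing an operator. Smola et al. weighed the filter properties of operators against computing time, and suggested tensor products of B-splines when time matters. This raises the question of which operators lead to cheap training.

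In high dimension, training and related problems are known to be expensive under the strong exponential time hypothesis (Backurs et al., 2017; Alman et al., 2020). These lower bounds need the dimension to grow with the sample size. In fixed dimension kernel sums are cheap (Bentley, 1980; Greengard and Strain, 1991), and many fast solvers exist. They cover elliptic Green's functions on homogeneous point sets (Schäfer et al., 2021), Gaussian SV machines on data of small radius (Gu et al., 2025), and product kernels on structured grids (Chen et al., 2022; Højlund et al., 2026). One might expect all standard kernels to be tractable in low dimension.

We prove that there is an obstruction already in the plane, and that it can be read off the operator. The following penalties, each including all lower derivatives, illustrate the result.

| Highest derivatives penalized | Cost of training |
|---|---|
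| $\partial_1^2,\ \partial_1\partial_2,\ \partial_2^2$ | nearly linear |
| $\partial_1^2,\ \partial_2$ | nearly linear |
| $\partial_1\partial_2$ | that of sparse linear programming |
| $\partial_1^2\partial_2,\ \partial_2^2$ | that of sparse linear programming |

The third row is the kernel $e^{-|x_1-x_1'|-|x_2-x_2'|}$. Its matrix can be applied to a vector in $O(\ell\log^2\ell)$ operations. Nevertheless, a subquadratic high-accuracy training algorithm for it would solve every sparse linear program in subquadratic time. We know of no such algorithm, even for sparse linear systems (cf. Cohen et al., 2019; Peng and Vempala, 2021).

The hardness theorem is our main contribution. Its closest predecessors are the universality theorems for two-commodity flow (Itai, 1978; Ding et al., 2022), three-way transportation problems (De Loera and Onn, 2006) and structured linear systems (Kyng and Zhang, 2017). We borrow their way of splitting a program into sums and copies of variables. In those problems, however, the input specifies which variables interact. Here one fixed kernel determines all interactions, and they can be influenced only by placing points.

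Sections 2 and 3 define the problems and the operators, and Section 4 states the results. Section 5 proves hardness. Section 6 gives the algorithm which shows that the criterion is exact in the plane. Section 7 contains the converse reduction, and Section 8 is a discussion. Appendix A works out an example, and Appendix B treats ridge regression.

## 2. Support vector machines and linear programs

Fix a kernel $k$ on a cube $\Omega=[0,w]^d$. Given $x_1,\dots,x_\ell\in\Omega$, targets $y_i$, a tube width $\epsilon\ge0$ and a regularization constant $\lambda=1/(C\ell)$, SV regression solves

$$\text{maximize } W(\alpha)=\langle y,\alpha\rangle-\epsilon\|\alpha\|_1-\tfrac12\alpha^\top K\alpha\quad\text{subject to }\sum_i\alpha_i=0,\ |\alpha_i|\le C. \tag{1}$$

The minimal regularized risk equals $\lambda\max W$. The instance has *size* $\ell$, and it has *precision* $\Lambda$ if $\ell,C,1/C,\epsilon,|y_i|\le2^\Lambda$. *Training* means finding a feasible $\alpha$ with $W(\alpha)\ge\max W-2^{-\Lambda}$.

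A *sparse linear program* of size $n$ and precision $\Lambda\ge\log_2n$ is a feasible problem

$$\text{maximize }\langle c,z\rangle\quad\text{subject to } Mz\le b,\ z\in[0,1]^N, \tag{2}$$

with integer data bounded by $2^\Lambda$, where $M$ has at most $n$ rows, columns and nonzero entries. One must find $z\in[0,1]^N$ which meets the constraints and the optimal value up to $2^{-\Lambda}$. After rescaling, this includes all programs with an optimal solution of magnitude $2^{O(\Lambda)}$.

We count real arithmetic operations, including elementary functions. A problem *reduces* to another if an instance of size $n$ and precision $\Lambda$ can be solved with $n\Lambda^{O(1)}$ operations and $\Lambda^{O(1)}$ calls on instances of size $n\Lambda^{O(1)}$ and precision $O(\Lambda)$. Reductions preserve every running time $n^a\Lambda^{O(1)}$ with $a\ge1$. Our hardness reductions use only numbers of $O(\Lambda)$ bits, so they are also valid for bit complexity.

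A *normal form* is a matrix $M$ with entries $0,\pm1$ and no empty row or column, such that each variable $z_v$, $v\ne1$, occurs in an equation $z_v+z_{v'}-z_1=0$ of the system $Mz=0$. It is *feasible* if $Mz=0$ for some $z\in[0,1]^N$ with $z_1=1$. A *$\delta$-solution* is a vector with

$$z_1=1,\qquad \|Mz\|_\infty\le\delta,\qquad z_v\ge-\delta\ \text{ for all } v.$$

**Lemma 1 (normal form).** *Sparse linear programming reduces to finding $\delta$-solutions of feasible normal forms, with $\delta=2^{-O(\Lambda)}$.*

**Proof.** For a trial value $t\in2^{-\Lambda-1}\mathbb Z$, add the constraint $\langle c,z\rangle\ge t$. Turn the inequalities into equations using slack variables scaled to $[0,1]$, and multiply the right-hand sides by a new variable $z_1$. Scale the equations so that the coefficients are binary fractions with $O(\Lambda)$ digits.

Expand these coefficients in binary. Represent $2^{-l}z_v$ by a variable $z_{v,l}$, where $z_{v,0}=z_v$ and
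$$z_{v,l}=z'_{v,l},\qquad z_{v,l}+z'_{v,l}=z_{v,l-1}.$$
Finally give each variable other than $z_1$ a complement.

This normal form has $O(n\Lambda)$ entries and is feasible whenever $t$ is at most the optimum. A $\delta$-solution satisfies $|z_{v,l}-2^{-l}z_v|\le2\delta$ and $-\delta\le z_v\le1+2\delta$. After clipping, it violates the original constraints by at most $2^{O(\Lambda)}\delta$. Outputs can be checked, so we may bisect on $t$, treating a failed call as a sign that $t$ is too large. ∎

## 3. Regularization operators

For a finite set $A\subset[0,\infty)^d$ put

$$Q(\omega)=\sum_{a\in A}\prod_{k=1}^d(1+\omega_k^2)^{a_k},\qquad \|\hat Pf\|^2=\int Q(\omega)|\tilde f(\omega)|^2\,d\omega .$$

A kernel is *of type $A$* if, uniformly over all data in $\Omega$ and all real coefficients,

$$\alpha^\top K\alpha\asymp\int\frac{|\tilde\alpha(\omega)|^2}{Q(\omega)}\,d\omega,\qquad \tilde\alpha(\omega)=\sum_i\alpha_ie^{\mathrm i\langle\omega,x_i\rangle}. \tag{3}$$

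Equivalently, its regularizer on $\Omega$ agrees up to constant factors with the one induced by $\hat P$.

Call $A\subset\mathbb N_0^d$ *downward closed* if it contains with each multi-index all smaller ones. In that case $\sum_{a\in A}\omega^{2a}\asymp Q(\omega)$, so the Green's function of the penalty

$$\sum_{a\in A}\|\partial^af\|^2_{L^2(\mathbb R^d)} \tag{4}$$

is of type $A$.

For $j\in[0,\infty)^d$ define

$$E(j)=\max_{a\in A}\sum_k(2a_k-1)j_k,\qquad J=\{j\ge0:E(j)\le1\}.$$

By scaling, a smooth bump of height one with side lengths $\tau^{j_k}$, $0<\tau<1$, has penalty $\asymp\tau^{-E(j)}$. Thus $J$ lists the shapes which can be resolved at cost $1/\tau$.

The frequencies with $1+|\omega_k|\asymp2^{j_k}$ contribute $\asymp2^{-E(j)}$ to $\int1/Q$. Hence $1/Q$ is integrable, and the Green's function continuous, exactly when $E(j)\gtrsim\|j\|_1$, that is, when $J$ is bounded. **We assume this throughout.**

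**Definition 2 (mixed and quasi-elliptic operators).** *The set $A$ is* mixed *if $J$ has no greatest element in the coordinatewise order. It is* quasi-elliptic *if it contains points $s_1\mathbf e_1,\dots,s_d\mathbf e_d$ such that $\sum_ka_k/s_k\le1$ for all $a\in A$.*

**Example 3 (Matérn kernels and products).** A Matérn kernel has spectral density proportional to $(1+\|\omega\|^2)^{-s}$, $s>d/2$. It is of quasi-elliptic type.

If $k'$ and $k''$ have types $A'$ and $A''$, their tensor product has type $A'\times A''$ by the Schur product theorem, and $E=E'+E''$. This type is always mixed. Indeed, the two parts of a greatest element of $J$ would be greatest elements of $J'$ and $J''$, which would give $E=2$.

**Example 4 (B-splines).** For odd $q=2r-1$, the kernel $\prod_kB_q(x_k-x_k')$ of Vapnik et al. (1997) is of type $\{(r,\dots,r)\}$ on $[0,\frac12]^d$. It is therefore mixed when $d\ge2$.

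It suffices to check Eq. (3) for $d=1$. The upper bound follows from $\operatorname{sinc}^{2r}(\omega/2)\lesssim(1+\omega^2)^{-r}$. For the lower bound write $\alpha^\top K\alpha=\|g\|_{L^2}^2$, where $g$ is $\sum_i\alpha_i\delta_{x_i}$ convolved $r$ times with $1_{[0,1]}$. On $(-\infty,1)$, $g$ is the $r$-fold primitive of this measure. Let $\chi$ be smooth, equal to one on $[0,\frac12]$ and supported in $(-1,1)$. Then
$$\Big|\sum_i\alpha_if(x_i)\Big|=\Big|\int g\,(\chi f)^{(r)}\Big|\lesssim\|g\|_{L^2}\|\hat Pf\|,$$
and duality gives the lower bound.

## 4. The relation between operator and complexity

**Theorem 5 (dichotomy in the plane).** *Let $A\subset\mathbb N_0^2$ be finite and downward closed, and suppose that the Green's function $k$ of Eq. (4) is continuous. Let $s_1,s_2$ be the highest orders of the pure derivatives in $A$.*

1. *If $a_1/s_1+a_2/s_2\le1$ for all $a\in A$, training with $k$ takes $\ell\Lambda^{O(1)}$ expected operations.*
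2. *Otherwise, training with $k$ and sparse linear programming reduce to each other.*

This follows from four results which hold in every fixed dimension. A *kernel product* means multiplication of a vector by a fixed symmetric matrix that approximates $K$ to a prescribed accuracy $2^{-O(\Lambda)}$.

**Theorem 6 (mixed operators are hard).** *For every kernel of mixed type, sparse linear programming reduces to training. More precisely, let $M$ be a normal form with $n$ nonzero entries and let $\Gamma\ge2$. One can construct a regression problem and a classification problem on $O(n)$ distinct points, with precision $O(\log(n\Gamma))$, such that:*

1. *If $M$ is feasible, every feasible $\alpha$ with $W(\alpha)\ge\Gamma^{-1}\max W$ yields a $\Gamma^{-1}$-solution of $M$.*
2. *Knowing either the minimal regularized risk or the hard margin up to a factor $\Gamma$ distinguishes feasible $M$ from $M$ with no $\Gamma^{-1}$-solution.*

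**Theorem 7 (quasi-elliptic operators are easy).** *For every kernel of quasi-elliptic type, training takes $O(\Lambda)$ kernel products and $\ell\Lambda^{O(1)}$ further expected operations.*

**Proposition 8 (converse reduction).** *For a kernel of any type $A$, training reduces to sparse linear programming with the help of $\Lambda^{O(1)}$ kernel products.*

**Proposition 9 (kernel products).** *For the Green's function of Eq. (4) with $A$ downward closed, a kernel product takes $\ell\Lambda^{O(1)}$ operations.*

**Proof of Theorem 5.** Part 1 follows from Theorem 7 and Proposition 9. For part 2, by Theorem 6 and Propositions 8 and 9, it suffices to show that $A$ is mixed.

Suppose that $J$ has a greatest element $j$. Its coordinates are positive and $E(j)=1$. Call $a\in A$ active if it maximizes $\langle a,j\rangle$. If $(s_1,0)$ were not active, all active $a$ would have $a_2\ge1$. Then $j+t(1,-R)$ would lie in $J$ for large $R$ and small $t>0$, which is impossible. So $(s_1,0)$ is active, and likewise $(0,s_2)$. Hence $\langle a,j\rangle\le s_1j_1=s_2j_2$ for all $a\in A$, which is the condition of part 1. ∎

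## 5. Mixed operators

A mixed operator resolves boxes of several incomparable shapes at the same cost. A coefficient vector of small energy $\alpha^\top K\alpha$ must nearly sum to zero on each such box that isolates a group of points. Since the boxes cross, each coefficient takes part in several equations. Three shapes will be enough to express any linear system.

**Lemma 10 (three shapes).** *If $A$ is mixed, $J$ has maximal elements $j^1,j^2,j^3$ with positive coordinates such that, after renumbering the axes,*
$$j^1_1>j^2_1>j^3_1,\qquad j^1_2<j^2_2<j^3_2 .$$

**Proof.** The set $J$ is compact and convex. Its positive points are dense, and each lies below a positive maximal point.

Suppose there are only finitely many positive maximal points. Then the boxes $[0,u]$ which they span cover $J$. Take two of them, $u$ and $u'$. Some box contains $u+t(u'-u)$ for arbitrarily small $t>0$. This box contains $u$, so it equals $[0,u]$. Thus $u'\le u$, and $u'=u$. This makes $u$ a greatest element, a contradiction.

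Hence there is an infinite sequence of distinct positive maximal points. Pass to a subsequence on which each coordinate is constant or strictly monotone. Its terms are incomparable, so one coordinate increases and another decreases. Take three terms. ∎

Maximality implies $E(j^t)=1$.

**Proposition 11 (embedding a linear system).** *Let $k$ be of mixed type, let $M$ be a normal form with $n$ nonzero entries, and let $0<\delta<1$. One can construct, with $O(n)$ operations on numbers of $O(\log(n/\delta))$ bits, a threshold $(\delta/n)^{O(1)}\le\theta\le1$ and $\ell=O(n)$ distinct points in $\Omega$, where $\ell$ does not depend on $\delta$. Each point carries a sign $\varsigma_i$ and a variable $v(i)$. The points are divided into $O(1)$ copies, each with one marked point per variable, and:*

*(a) If $z\in[0,1]^N$ and $Mz=0$, then $\alpha_i=\varsigma_iz_{v(i)}$ satisfies $\sum_i\alpha_i=0$ and $\alpha^\top K\alpha\le\delta\theta$.*

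*(b) Suppose that $\alpha^\top K\alpha\le\theta$. Fix a copy, and let $z_v$ be the value of $\varsigma_i\alpha_i$ at its marked point for $v$. Then $\|Mz\|_\infty\le\delta$, and $|\varsigma_i\alpha_i-z_{v(i)}|\le\delta$ throughout the copy.*

**Proof.** Take the shapes of Lemma 10, and let $\gamma$ be the smallest nonzero number among the $|j^t_k-j^{t'}_k|$. Let $\tau$ be small, to be fixed at the end. Let $\sigma_{t,k}$ be the power of two in $(\frac12\tau^{j^t_k},\tau^{j^t_k}]$.

*The base configuration.* Number the $n_v$ nonzero entries of column $v$ by $r=0,\dots,n_v-1$. If $M_{pv}$ has number $r$, create two points with variable $v$ and signs $\pm$, at

$$\big(p\,\sigma_{2,1}+b^\pm\sigma_{1,1},\ \ v\,\sigma_{2,2}+r^\pm\sigma_{3,2},\ \ 0,\dots,0\big). \tag{5}$$

Here $b^\pm=(1\pm M_{pv})/2$, $r^+=r$ and $r^-=(r+1)\bmod n_v$. Mark the positive point with $r=0$. Partition the points in three ways:

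- *1-classes* consist of points with equal $(p,b^\pm)$;
- *2-classes* consist of points with equal $(p,v)$;
- *3-classes* consist of points with equal $(v,r^\pm)$.

Every 2-class and every 3-class consists of two points with the same variable and opposite signs. These pairs link the $2n_v$ points of variable $v$ into a cycle. For the weights $\pm z_v$, the 1-classes $(p,1)$ and $(p,0)$ have sums $(Mz)_p$ and $-(Mz)_p$.

*The copies.* Smooth kernels also respond to higher moments of the weights. We cancel these by finite differences of the entire configuration. Let $m$ be a constant chosen below. List each triple $(k_1,k_2,k_3)\in\{1,\dots,d\}^3$ exactly $m$ times, and give the $u$th item of the list the shift

$$h_u=4^u(n+1)\sum_{t=1}^3\sigma_{t,k_t}\mathbf e_{k_t}.$$

For each $I\subset\{1,\dots,md^3\}$, translate the base configuration by $\sum_{u\in I}h_u$ and multiply its signs by $(-1)^{|I|}$. Each copy has its own classes. Since all $j^t_k$ are positive, the points lie in $\Omega$ when $\tau$ is a small enough power of $1/n$.

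*Geometry of the classes.* By Eq. (5) and the ordering in Lemma 10, two points of the same $t$-class satisfy

$$|x_k-x'_k|\lesssim n\,\tau^{j^t_k+\gamma}\quad\text{for all }k. \tag{6}$$

We claim that two points in different $t$-classes satisfy

$$|x_k-x'_k|\ge\sigma_{t,k}/2\quad\text{for some }k. \tag{7}$$

Coordinate $k$ of a point is an integer combination of the distinct scales among $\sigma_{1,k},\sigma_{2,k},\sigma_{3,k}$. Call the coefficients digits. They are $O(n)$, whereas distinct scales have ratio at least $\tau^{-\gamma}/2$. For small $\tau$, Eq. (7) therefore holds whenever, in some coordinate $k$, the digits differ at a scale of at least $\sigma_{t,k}$.

Within one copy this is immediate from Eq. (5). In general, a digit equals a base digit in $[0,n]$ plus $(n+1)\sum_{u\in I}4^u\nu_u$, where $\nu_u\in\{0,1,2,3\}$ counts the terms of $h_u$ at that coordinate and scale. If $u$ belongs to exactly one of $I$ and $I'$, uniqueness of the base-four expansion shows that the digits differ in coordinate $k_t$ at scale $\sigma_{t,k_t}$. This proves Eq. (7). No two points share both their 1-class and their 2-class, so the points are distinct.

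*The estimate for (b).* Fix a smooth function $\varphi$ which equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For a $t$-class containing the point $x^0$, put
$$f(x)=\prod_k\varphi\big((x_k-x_k^0)/\sigma_{t,k}\big).$$
By Eqs. (6) and (7), for small $\tau$ the restriction of $f$ to the data is the indicator of the class. Also $\|\hat Pf\|^2\lesssim\tau^{-E(j^t)}=\tau^{-1}$. Fourier inversion, the Cauchy–Schwarz inequality and Eq. (3) give

$$\Big(\sum_{i\in\text{class}}\alpha_i\Big)^2\lesssim\tau^{-1}\alpha^\top K\alpha . \tag{8}$$

If $\alpha^\top K\alpha\le\theta$, all class sums are thus bounded by some $\Delta\lesssim(\theta/\tau)^{1/2}$. Following the cycle of variable $v$ gives $|\varsigma_i\alpha_i-z_v|\le2n_v\Delta$. The 1-classes then give $\|Mz\|_\infty\le3n\Delta$.

*The estimate for (a).* Here all class sums vanish, and in particular $\sum_i\alpha_i=0$. With $\alpha^0$ denoting the weights on the base configuration,

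$$\tilde\alpha(\omega)=\tilde\alpha^0(\omega)\prod_u\big(1-e^{\mathrm i\langle\omega,h_u\rangle}\big).$$

Define $j=j(\omega)\ge0$ by $(1+\omega_k^2)^{1/2}=\tau^{-j_k}$, and set

$$g_0(j)=\Big[\max_t\min_k\,(j^t_k+\gamma-j_k)\Big]_+,\qquad g_1(j)=\Big[\min_t\max_k\,(j^t_k-j_k)\Big]_+ .$$

Within each $t$-class we may subtract the exponential of one of its points without changing $\tilde\alpha^0$. Eq. (6) and the trivial bound $2n$ then give $|\tilde\alpha^0(\omega)|\lesssim n^2\tau^{g_0(j)}$.

Next, for each $t$ choose $k_t$ to maximize $j^t_k-j_k$. Each of the $m$ factors belonging to this triple is $\lesssim n\tau^{g_1(j)}$ in modulus, and all other factors are at most 2. Since $1/Q(\omega)\le\tau^{E(j)}\prod_k(1+\omega_k^2)^{-1/2}$, we obtain

$$\alpha^\top K\alpha\lesssim n^{2m+4}\int\tau^{F_m(j(\omega))}\prod_k(1+\omega_k^2)^{-1/2}\,d\omega,\qquad F_m=E+2g_0+2mg_1. \tag{9}$$

Every $j\ge0$ satisfies $F_m(j)>1$ for large $m$. This is clear if $E(j)>1$ or $g_1(j)>0$. In the remaining case, $j\in J$ and $j\ge j^t$ for some $t$. Maximality forces $j=j^t$, and then $F_m(j)\ge1+2\gamma$.

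The open sets $\{F_m>1\}$ increase with $m$, so one of them contains the compact set $\{E\le2\}$. Fix this $m$, which depends only on $A$. As $F_m\ge E\gtrsim\|j\|_1$, there is a constant $\kappa>0$ with
$$F_m(j)\ge1+\kappa(1+\|j\|_1)\quad\text{for all }j\ge0 .$$
The integrand in Eq. (9) is therefore at most $\tau^{1+\kappa}\prod_k(1+\omega_k^2)^{-(1+\kappa)/2}$, and

$$\alpha^\top K\alpha\lesssim n^{2m+4}\tau^{1+\kappa}. \tag{10}$$

*The choice of $\tau$.* Let $\theta$ be a power of two with $\theta\asymp\tau^{1+\kappa/2}$. By Eqs. (8) and (10), both assertions hold once $n\tau^{\kappa/4}$ and $n^{2m+4}\tau^{\kappa/2}$ are small multiples of $\delta$. This and the earlier requirements are met by $\tau=(\delta/n)^{O(1)}$. ∎

**Proof of Theorem 6.** Apply Proposition 11 with $\delta$ the largest power of two below $1/(4\ell\Gamma^4)$. Let point 1 be the marked point of $z_1$ in the base configuration.

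*Regression.* Put $\epsilon=1$, $C=2\delta/\theta$, $y_1=1+\delta$, and $y_i=\varsigma_i$ for $i\ne1$. For $\alpha=C\beta$,

$$V(\beta):=\frac{W(\alpha)}{C\delta}=\beta_1-\frac2\delta\sum_i[-\varsigma_i\beta_i]_+-\frac{\beta^\top K\beta}{\theta}.$$

If $M$ is feasible, (a) gives $\max V\ge1-\delta\ge\frac12$. Conversely, let $\beta$ be feasible with $V(\beta)\ge\rho>0$. Since $\beta_1\le1$, we have
$$\beta_1\ge\rho,\qquad \varsigma_i\beta_i\ge-\delta,\qquad \beta^\top K\beta\le\theta .$$
By (b), the vector $z/z_1$ read from the base configuration is a $(\delta/\rho)$-solution.

Taking $\rho=1/(2\Gamma)$ proves part 1. If there is no $\Gamma^{-1}$-solution, then $\max V<\Gamma\delta$. The optimal values in the two cases thus differ by a factor greater than $\Gamma^2$, which proves part 2 for the risk. In the feasible case $\max W\ge\delta^2$, so an additive error $\delta^2/2$ suffices for part 1. Lemma 1 now gives the reduction.

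*Classification.* Use the labels $\varsigma_i$. The squared hard margin is
$$\min\Big\{\beta^\top K\beta:\ \varsigma_i\beta_i\ge0,\ \sum_i\beta_i=0,\ \|\beta\|_1=1\Big\}.$$
If $M$ is feasible, it is at most $\delta\theta$ by (a). Conversely, suppose it is at most $\theta$. Take a minimizer and a copy containing an entry $|\beta_i|\ge1/\ell$. The vector $z$ of (b) is nonnegative and has $z_{v(i)}\ge1/\ell-\delta$. The complement equation gives $z_1\ge1/\ell-2\delta\ge1/(2\ell)$, so $z/z_1$ is a $\Gamma^{-1}$-solution. The margins in the two cases of part 2 therefore differ by a factor of at least $\delta^{-1/2}>\Gamma^2$. ∎

## 6. Quasi-elliptic operators

For a quasi-elliptic operator the relevant shapes are nested, and the data can be organized in a tree. The construction draws on overlapping domain decomposition (Beatson et al., 2000), trees with overlapping cells (Liu et al., 2004) and hierarchical kernels (Chen et al., 2017).

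Choose $\eta=2^{-O(\Lambda)}$, $\eta<1$, with $\eta\ell C^2\le2^{-\Lambda-3}$. Let $H$ be $\eta I$ plus the matrix used in kernel products, which we take to be within $\eta/2$ of $K$ in operator norm. It suffices to minimize

$$F(\alpha)=\tfrac12\alpha^\top H\alpha+\sum_i\psi_i(\alpha_i),\qquad\psi_i(a)=\epsilon|a|-y_ia, \tag{11}$$

up to an error $2^{-\Lambda-1}$ under the constraints of Eq. (1).

For $q\ge0$, let $G_q$ be the Gaussian kernel matrix with widths $\sigma_{q,k}=2^{-q/s_k}$, and put $w_q=2^{-q(2-\sum_k1/s_k)}$. These weights decay geometrically, because $2-\sum_k1/s_k=E(1/s_1,\dots,1/s_d)>0$. The spectral density of $\sum_qw_qG_q$ is proportional to
$$\sum_q4^{-q}\exp\Big(-\tfrac12\sum_k\sigma_{q,k}^2\omega_k^2\Big).$$
Put $\rho=\max(1,|\omega_1|^{s_1},\dots,|\omega_d|^{s_d})$. The terms with $2^q\ge\rho$ sum to $\asymp\rho^{-2}$. The others sum to $O(\rho^{-2})$, owing to the exponential factor. Since $Q\asymp\rho^2$, truncation at a suitable $L=O(\Lambda)$ gives

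$$H\asymp\sum_{q\le L}w_qG_q+\eta I \tag{12}$$

as quadratic forms.

**Lemma 12 (soft cuts).** *Let $G$ be the kernel matrix of $e^{-\|x-x'\|^2/2}$ on $\ell$ points, and write $\|u\|_G^2=u^*(G+\eta I)u$. Let $p\ge2$ be an integer with $\ell e^{-p/2}\le\eta$. Let $b$ be a $p$-fold convolution of equal uniform densities, supported on an interval of length $2p^{3/2}/\nu$, where $\nu\le\frac13$. Put $\vartheta(x)=\frac\pi2\int_{-\infty}^{x_k}b$. Then for real vectors $u,v$, with products taken pointwise,*

$$\|u\cos\vartheta\|_G^2+\|u\sin\vartheta\|_G^2\le e^{3\nu}\|u\|_G^2,$$
$$\|u\cos\vartheta+v\sin\vartheta\|_G^2\le e^{3\nu}\big(\|u\|_G^2+\|v\|_G^2\big).$$

**Proof.** It suffices to prove $\|e^{\mathrm i\vartheta}u\|_G^2\le e^{3\nu}\|u\|_G^2$ for complex $u$. The first inequality is the case of real $u$, and the second follows by taking the real part of $e^{\mathrm i\vartheta}(u-\mathrm iv)$.

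Put $u^t=e^{\mathrm it\vartheta}u$. Fourier inversion of $b$ gives

$$\Big|\frac{d}{dt}\|u^t\|_G^2\Big|\le\frac14\int\frac{|\tilde b(\omega)|}{|\omega|}\,|D_\omega(u^t)|\,d\omega,\qquad D_\omega(u)=\sum_{i,i'}u_i\bar u_{i'}\big(e^{\mathrm i\omega x_{ik}}-e^{\mathrm i\omega x_{i'k}}\big)G_{ii'} ,$$

where $|\tilde b(\omega)|\le\min\{1,(\nu/(\sqrt p\,|\omega|))^p\}$.

Let $g$ be the standard normal density on $\mathbb R^d$, and let $\xi_\pm=\xi\pm\omega\mathbf e_k/2$. Then

$$D_\omega(u)=\int\tilde u(\xi_+)\overline{\tilde u(\xi_-)}\,\big(g(\xi_-)-g(\xi_+)\big)\,d\xi,$$
and $g(\xi_-)-g(\xi_+)=2\sinh(\omega\xi_k/2)\sqrt{g(\xi_-)g(\xi_+)}$.

Suppose that $|\omega|\le p^{-1/2}$. By Cauchy–Schwarz, the region $|\xi_k|\le\sqrt p$ contributes at most $2\sqrt p\,|\omega|\,u^*Gu$. On the complement, the integral of $|g(\xi_-)-g(\xi_+)|$ is at most $2|\omega|e^{-p/2}$, and $|\tilde u|^2\le\ell\|u\|_2^2$. Hence $|D_\omega(u)|\le2\sqrt p\,|\omega|\,\|u\|_G^2$. For all other $\omega$ we use $|D_\omega(u)|\le2\ell\|u\|_2^2$.

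Now
$$\int|\tilde b|\le\frac{4\nu}{\sqrt p},\qquad\int_{|\omega|>p^{-1/2}}\frac{|\tilde b|}{|\omega|}\le\frac{2\nu^p}p .$$
The derivative is therefore at most $2\nu\|u^t\|_G^2+\ell\nu^p\|u^t\|_2^2\le3\nu\|u^t\|_G^2$. Integrate over $0\le t\le1$. ∎

**Proposition 13 (replicating the data).** *With $\ell\Lambda^{O(1)}$ operations one can construct replicas $r=1,\dots,\ell'$ of data points $i(r)$, where $\ell'\le3\ell$, weights $\chi_r$ with $\sum_{i(r)=i}\chi_r^2=1$, and a quadratic form $T$ on $\mathbb R^{\ell'}$, such that, with $(Su)_r=\chi_ru_{i(r)}$,*

$$(S^\top v)^\top H(S^\top v)\le T(v),\qquad T(Su)\le\kappa\,u^\top Hu,\qquad 1\le\kappa=O(1). \tag{13}$$

*The form $T$ is a multiple of $\|v\|_2^2$ plus squares of linear forms with bounded coefficients. These linear forms fall into $\Lambda^{O(1)}$ families, and those of one family are supported on disjoint intervals of indices.*

**Proof.** We build a binary tree of boxes with root $\Omega$. Each cut will shorten one side by a factor $3/4$. Let $D\ge1$ bound the number of cuts needed to reach the side lengths $\sigma_{L,k}$, so that $D=O(\Lambda)$. Take $p=O(\Lambda)$ as in Lemma 12, and put $R=12D^2p^{3/2}$.

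At stage $q=0,\dots,L$, cut all boxes in coordinate $k$ for as long as their side exceeds $R\sigma_{q,k}$. To cut a box, divide the middle half of that side into $D$ equal slabs, and select a slab with the fewest points. Points in this slab go to both children, and the other points go to the child on their side. Let $\vartheta$ rise from $0$ to $\pi/2$ across the slab as in Lemma 12. The left child receives the factor $\cos\vartheta$, and the right child $\sin\vartheta$. Empty boxes are discarded.

The replicas are the occurrences of points in leaves, listed from left to right. There are at most $(1+1/D)^D\ell\le3\ell$ of them. Let $\chi_r$ be the product of the factors along the path to $r$.

Given $v\in\mathbb R^{\ell'}$, regard its entries in each leaf as a vector in $\mathbb R^\ell$, and define
$$v^{\text{parent}}=v^{\text{left}}\cos\vartheta+v^{\text{right}}\sin\vartheta .$$
At the root this gives $S^\top v$. At every depth, $\sum_B\|v^B\|_2^2\le\|v\|_2^2$. If $v=Su$, then $v^B$ is $u$ times the product of the factors above the box $B$. Let $\mathcal B_q$ be the set of boxes at the end of stage $q$, and put

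$$T_0(v)=\eta\|v\|_2^2+\sum_{q\le L}w_q\sum_{B\in\mathcal B_q}(v^B)^\top G_qv^B .$$

Every slab above $\mathcal B_q$ in coordinate $k$ has width at least $R\sigma_{q,k}/(2D)$. After rescaling, Lemma 12 applies to $G_q$ with $\nu\le1/(3D)$, so all levels together lose a factor of at most $e$. Summing over $q$ and using Eq. (12) proves Eq. (13) for $T_0$, up to constants.

In coordinates scaled by $\sigma_{q,k}$, a box of $\mathcal B_q$ has sides at most $R$. Take a corner as origin, and truncate the series
$$e^{-\|x\|^2/2}\,e^{-\|x'\|^2/2}\sum_l\langle x,x'\rangle^l/l!$$
at degree $O(R^2+\Lambda)$. The remainder is positive semidefinite. Its diagonal entries are Poisson tails, so its trace is at most $\eta$. The truncated kernel has $\Lambda^{O(1)}$ features, each bounded by one. Substituting it changes $T_0$ by at most a constant factor. A constant multiple of the result is $T$, with one family for each stage and each feature. ∎

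We use the following theorem of Dong et al. (2021, Theorem 1.3 of the arXiv version). Consider a linear objective $c$ in $n$ variables, equations of full row rank, and a product of convex sets of bounded dimension with constant-time membership tests. Suppose that the product has diameter $R$, contains a ball of radius $r$ around a feasible point, and contains a ball of radius $r$ around a given point. Join two equations if they involve a common factor of the product, and suppose that a tree decomposition of this graph of width $t$ is given. Then for $0<\varepsilon\le\frac12$, a feasible point within $\varepsilon\|c\|_2R$ of the optimum can be found in expected time $nt^2\log(R/r)\log(R/(r\varepsilon))$, up to polylogarithmic factors.

**Proof of Theorem 7.** Start at $\alpha=0$. Given a feasible $\alpha$, compute $H\alpha$. With $v_r=\chi_r(\zeta_r-\alpha_{i(r)})$, minimize

$$\Psi(\zeta)=\tfrac12\alpha^\top H\alpha+\langle H\alpha,S^\top v\rangle+\tfrac12T(v)+\sum_r\chi_r^2\psi_{i(r)}(\zeta_r) \tag{14}$$

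subject to $|\zeta_r|\le C$ and $\sum_r\chi_r^2\zeta_r=0$. The next iterate is the weighted average $\alpha'_i=\sum_{i(r)=i}\chi_r^2\zeta_r$. It is feasible and equals $\alpha+S^\top v$. By Eq. (13) and Jensen's inequality, $F(\alpha')\le\Psi(\zeta)$.

Let $\alpha^*$ be optimal, and try $\zeta_r=(\alpha+(\alpha^*-\alpha)/\kappa)_{i(r)}$. Eq. (13) and convexity give

$$\min\Psi\le F(\alpha)-\big(F(\alpha)-F(\alpha^*)\big)/\kappa . \tag{15}$$

The initial gap is $2^{O(\Lambda)}$. So $O(\Lambda)$ steps suffice if each is solved to accuracy $2^{-O(\Lambda)}$.

To solve Eq. (14), introduce a running sum for each family and each replica, restarted at the beginning of every interval. Treat the equality constraint in the same way. The objective is now a sum of convex piecewise quadratic functions of single variables, and we pair each such variable with an epigraph variable.

The equations have full row rank: each recurrence defines a new variable, and the final constraint is nontrivial. Equations with index $r$ share variables only with those of indices $r-1$, $r$ and $r+1$. This gives a path decomposition of width $\Lambda^{O(1)}$. The point $\zeta=0$ is strictly feasible, so with generous bounds on the auxiliary variables, the diameter and the inverse inner radius are $2^{O(\Lambda)}$. The cited theorem solves the step in $\ell\Lambda^{O(1)}$ expected operations. ∎

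## 7. From training back to linear programming

**Proof of Proposition 8.** Define $H$ and $F$ as in Eq. (11). For $j\in\mathbb N_0^d$, let $G_j$ be the Gaussian kernel matrix with widths $2^{-j_k}$. The spectral density of $2^{-E(j)}G_j$ is $\lesssim1/Q$ everywhere, because $1+\omega_k^2\le4^{j_k}(1+4^{-j_k}\omega_k^2)$. It is $\gtrsim1/Q$ where $1+\omega_k^2\asymp4^{j_k}$ for all $k$. For a suitable $L=O(\Lambda)$, it follows that

$$H\lesssim\sum_{\|j\|_1\le L}2^{-E(j)}G_j+\eta I\lesssim\Lambda^dH .$$

In each coordinate, use the identity
$$e^{-(x-x')^2/2}=\sqrt{2/\pi}\int e^{-(x-t)^2}e^{-(x'-t)^2}\,dt .$$
Replace the integral by a sum with step of order $\Lambda^{-1/2}$, and cut off each factor at a distance of order $\Lambda^{1/2}$. By Poisson summation the error can be made $2^{-O(\Lambda)}$, as small as required. After scaling, we obtain a matrix $U$ with $\ell\Lambda^{O(1)}$ nonzero entries and
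$$H\preceq U^\top U\preceq\kappa H,\qquad\kappa=\Lambda^{O(1)} .$$

Let $\varrho(t)$ be twice the maximum of the tangents to $t^2$ at $0$ and at the points $\pm2^l$, $|l|\le O(\Lambda)$. On the relevant range, $t^2-2^{-O(\Lambda)}\le\varrho(t)\le2t^2$. In place of Eq. (14), minimize

$$\tfrac12\alpha^\top H\alpha+\langle H\alpha,u\rangle+\tfrac12\sum_r\varrho((Uu)_r)+\sum_i\psi_i(\alpha_i+u_i)$$

over feasible $\alpha+u$. This function bounds $F(\alpha+u)$ from above up to a negligible error, and Eq. (15) holds with $2\kappa$ in place of $\kappa$. Thus $\Lambda^{O(1)}$ steps suffice.

With epigraph variables, each step is a linear program of size $\ell\Lambda^{O(1)}$. Its objective has Lipschitz constant $2^{O(\Lambda)}$, so rounding to $O(\Lambda)$ bits is harmless. An approximately feasible coefficient vector is made feasible by subtracting its mean and shrinking it slightly towards zero. ∎

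**Proof of Proposition 9.** Put $Q_0(\omega)=\sum_{a\in A}\omega^{2a}$. By symmetry, the Green's function is

$$k(x)=(2\pi)^{-d}\int Q_0(\omega)^{-1}\exp\Big(\mathrm i\sum_k\omega_k|x_k|\Big)\,d\omega .$$

Let $\beta=\pi/(12\max_a\|a\|_1)$. If each $\omega_k$ is within angle $2\beta$ of the real axis, every term of $Q_0$ has argument at most $\pi/3$ in modulus. Hence, for some $c>0$,
$$|Q_0(\omega)|\ge\tfrac12Q_0(|\omega_1|,\dots,|\omega_d|)\gtrsim\prod_k(1+|\omega_k|)^{1+c}.$$

We may therefore rotate both halves of each axis into the upper half plane, writing $\omega_k=\pm e^{u_k\pm\mathrm i\beta}$. Including the Jacobian, the integrands are analytic for $|\operatorname{Im}u_k|<\beta$ and decay exponentially in $\|\operatorname{Re}u\|_1$, uniformly in $x$. For such integrands the trapezoidal rule with step $h$ has error $O(e^{-2\pi\beta/h})$ (Trefethen and Weideman, 2014, Theorem 5.1, applied in each variable).

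Consequently $k$ is uniformly within $2^{-O(\Lambda)}$ of the real part of a combination of $O(\Lambda^{2d})$ kernels $\prod_k\exp(\mathrm i\omega_k|x_k|)$. Each of these can be applied in $O(\ell\log^d\ell)$ operations by the method of Bentley (1980). Split the points at the median of one coordinate. Across the split, the factor for this coordinate separates, which leaves a problem in $d-1$ dimensions. ∎

The B-spline kernels are piecewise polynomial on boxes, so their kernel products are orthogonal range sums and are also nearly linear. For $d\ge2$, training with them is therefore equivalent to sparse linear programming on the cube of Example 4.

## 8. Discussion

Our hardness criterion depends only on the regularizer up to constant factors. It is unaffected by the width of the kernel, by compact support, and by the spectral zeros of B-splines. It also separates applying a kernel matrix from training with it, since kernel products are nearly linear on both sides of Theorem 5.

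For the choice of a kernel, this means that an isotropic Matérn kernel and a product of one-dimensional Matérn kernels differ in their worst-case cost, unless sparse linear programming can be done in nearly linear time. Short of that, a nearly linear guarantee for the product kernel must restrict the design, as grid methods do, or depend more than polylogarithmically on the regularization constant or the accuracy.

The results have limits. Hardness is relative to linear programming, and we prove no unconditional lower bound. The hard data are clustered on several scales and weakly regularized, so nothing follows for typical random samples. The algorithm of Section 6 has large polylogarithmic factors and serves to locate the boundary.

Finally, Theorems 6 and 7 do not cover all operators when $d\ge3$ or when the orders are fractional. For example, $\{a\in\mathbb N_0^3:\|a\|_1\le3,\ a_1\le2\}$ is neither mixed nor quasi-elliptic. Its complexity remains open.

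## Appendix A. An explicit example

Let $k(x,x')=e^{-|x_1-x_1'|-|x_2-x_2'|}$, so that $E(j)=j_1+j_2$. No copies are needed in this case, and we can use the shapes $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$. With $\tau=\rho^2$, Eq. (5) gives just two points per nonzero entry of $M$:

$$\big(p\rho+b^\pm\rho^2,\ \ v\rho+r^\pm\rho^2\big).$$

For small $n\rho$, the classes are isolated by boxes of sizes $\rho^2\times1$, $\rho\times\rho$ and $1\times\rho^2$. All three have area $\rho^2$. By Eq. (8), a class sum $\Delta$ costs energy $\gtrsim\rho^2\Delta^2$.

If all class sums vanish and $|\alpha_i|\le1$, then
$$|\tilde\alpha(\omega)|\lesssim n^2\min\big\{1,\ \rho\min_k|\omega_k|,\ \rho^2\max_k|\omega_k|\big\}.$$
Hence $|\tilde\alpha(\omega)|^2\lesssim n^4(\rho^3|\omega_1\omega_2|)^{5/6}$. Integrating against $(1+\omega_1^2)^{-1}(1+\omega_2^2)^{-1}$ gives energy $\lesssim n^4\rho^{5/2}$. The gap between $\rho^2$ and $\rho^{5/2}$ enforces the equations $Mz=0$.

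## Appendix B. Ridge regression

*Ridge regression* asks for $(K+\lambda I)^{-1}y$ up to an error $2^{-\Lambda}$, where $\ell,\lambda,1/\lambda,|y_i|\le2^\Lambda$. A *sparse linear system* has data $M,b$ as in Eq. (2) and is promised to have a solution of $Mz=b$ in $[0,1]^N$. One must find a real $z$ with $\|Mz-b\|_\infty\le2^{-\Lambda}$.

**Proposition 14 (the linear counterpart).** *For kernels of mixed type, sparse linear systems reduce to ridge regression. For kernels of any type $A$, ridge regression reduces to sparse linear systems with the help of $\Lambda^{O(1)}$ kernel products. For kernels of quasi-elliptic type, it can be solved at the cost stated in Theorem 7. Thus Theorem 5 holds with ridge regression and linear systems in place of training and linear programs.*

**Proof.** The transformation of Lemma 1, without bisection or slack variables, gives a feasible normal form. We need only $z_1=1$ and a small residual $Mz$. Apply Proposition 11, and put $\lambda=\theta$ and $y=\mathbf e_1$. The vector $\beta=\theta(K+\theta I)^{-1}\mathbf e_1$ maximizes
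$$2\beta_1-\|\beta\|_2^2-\beta^\top K\beta/\theta ,$$
and the maximum is $\beta_1=\|\beta\|_2^2+\beta^\top K\beta/\theta$. Hence $\beta_1\le1$ and $\beta^\top K\beta\le\theta$.

Testing with $\alpha/(\ell+1)$, where $\alpha$ comes from (a), shows that $\beta_1\ge1/(\ell+1)$. By (b), $z/z_1$ has residual at most $(\ell+1)\delta$. It suffices to know $\beta$ to accuracy $(\delta/n)^{O(1)}$, which proves the first assertion.

For the other two, use Eq. (11) with $\psi_i(a)=\frac12\lambda a^2-y_ia$, no equality constraint, and a box containing the solution. Strong convexity converts accuracy of the objective into accuracy of $\alpha$. The proof of Theorem 7 applies unchanged. In the proof of Proposition 8, keep the exact squares and omit the box. Each step is then a sparse linear system in $u$ and $Uu$ with condition number $2^{O(\Lambda)}$. ∎

## References

Alman, J., Chu, T., Schild, A., & Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. In: Proceedings of FOCS.

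Backurs, A., Indyk, P., & Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In: NIPS 30.

Beatson, R.K., Light, W.A., & Billings, S. (2000). Fast solution of the radial basis function interpolation equations: domain decomposition methods. *SIAM J. Sci. Comput.*, *22*, 1717–1740.

Bentley, J.L. (1980). Multidimensional divide-and-conquer. *Commun. ACM*, *23*, 214–229.

Chen, H., Ding, L., & Tuo, R. (2022). Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. *J. Mach. Learn. Res.*, *23*.

Chen, J., Avron, H., & Sindhwani, V. (2017). Hierarchically compositional kernels for scalable nonparametric learning. *J. Mach. Learn. Res.*, *18*.

Cohen, M.B., Lee, Y.T., & Song, Z. (2019). Solving linear programs in the current matrix multiplication time. In: Proceedings of STOC.

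De Loera, J.A., & Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, *17*, 806–821.

Ding, M., Kyng, R., & Zhang, P. (2022). Two-commodity flow is as hard as linear programming. In: Proceedings of ICALP.

Dong, S., Lee, Y.T., & Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In: Proceedings of STOC. arXiv:2011.05365.

Girosi, F., Jones, M., & Poggio, T. (1993). Priors, stabilizers and basis functions: from regularization to radial, tensor and additive splines. A.I. Memo 1430, MIT.

Greengard, L., & Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, *12*, 79–94.

Gu, Y., Song, Z., & Zhang, L. (2025). Faster algorithms for structured linear and kernel support vector machines. In: Proceedings of ICLR.

Højlund, M.G., Lykke-Møller, A.S., Moss, H., & Christiansen, O. (2026). Don't get your Kroneckers in a twist: Gaussian processes on high-dimensional incomplete grids. arXiv:2605.08036.

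Itai, A. (1978). Two-commodity flow. *J. ACM*, *25*, 596–611.

Kyng, R., & Zhang, P. (2017). Hardness results for structured linear systems. In: Proceedings of FOCS.

Liu, T., Moore, A.W., Gray, A., & Yang, K. (2004). An investigation of practical approximate nearest neighbor algorithms. In: NIPS 17.

Peng, R., & Vempala, S. (2021). Solving sparse linear systems faster than matrix multiplication. In: Proceedings of SODA.

Schäfer, F., Sullivan, T.J., & Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, *19*, 688–730.

Smola, A.J., Schölkopf, B., & Müller, K.-R. (1998). The connection between regularization operators and support vector kernels. *Neural Networks*, *11*, 637–649.

Trefethen, L.N., & Weideman, J.A.C. (2014). The exponentially convergent trapezoidal rule. *SIAM Rev.*, *56*, 385–458.

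Vapnik, V.N., Golowich, S., & Smola, A.J. (1997). Support vector method for function approximation, regression estimation, and signal processing. In: NIPS 9.
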